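\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DP}{\Delta_{\mathrm{DP}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Exact Error Exponents for Fair Aggregation\\ of Crowdsourced Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

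\begin{abstract}
When labels are collected from a crowd, demographic parity can be imposed at the aggregation step. Singer et al.\ (2026) identified the most accurate $\eps$-fair aggregator. They also proved a consistency theorem, with a Chernoff-type rate, but only for the unconstrained Bayesian and Majority Votes. We develop the corresponding theory for the fair aggregator itself. For any numbers of classes and groups and any crowd, we determine within a factor $3$ its excess risk over a fair oracle that sees the true label. We deduce a necessary and sufficient condition for consistency at every $\eps$. We then compute the exact exponential rate, outside some boundary cases where we bracket it. The Chernoff rate turns out not to be sharp once the constraint is active. For the classes that the oracle has to shrink, Chernoff information is replaced by Kullback--Leibler divergence, which is at least twice as large in the one-coin model. The hardest task is likewise replaced by a quantile of task difficulty. Finally, for binary labels and two groups, we find the sharp crowd size needed to output an exactly optimal fair labeling of $N$ tasks. A simple algorithm attains it without gold labels or known skills.
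\end{abstract}

\section{Introduction}

Many datasets are labeled by asking several annotators about each task and merging their answers. When the tasks concern people, the merged labels may be required to have nearly the same distribution in all sensitive groups. Such a requirement has a cost in accuracy even if the annotators are perfect. Their noise adds a second cost, and only this second cost can be reduced by hiring more of them.

\citet{singer2026fair} gave the first convergence guarantees for fairness in this setting. Their Asymptotic Fairness Consistency theorem (Theorem~3.4, with the rate in Proposition~3.2) concerns binary labels, two groups and $R$ annotators of skills $p_r(X,A)$. For the Bayesian Vote, it states that the parity gap of the consensus tends to that of the ground truth if
\begin{equation}\label{eq:old}
\sum_{r\ge1}\bigl(p_r(X,A)-\tfrac12\bigr)^2=\infty\quad\text{a.s.}
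\end{equation}
The deviation is at most $\sum_a\E[e^{-RK_\phi(a,X)}\mid A=a]$, where $K_\phi$ is the Chernoff exponent of \citet{gao2016exact}. A parallel statement covers Majority Vote. Neither vote is constrained to be fair. Theorem~4.1 of the same paper gives the form of the optimal $\eps$-fair rule, but not its dependence on $R$.

We extend the consistency theorem to this rule and make both the condition and the rate sharp. Let $\cE_R$ be its risk minus the risk of the best $\eps$-fair rule that observes the true label. In the simplest case (two labels, two groups, no features) we obtain
\begin{equation}\label{eq:three}
\lim_{R\to\infty}-\frac1R\ln\cE_R=
\begin{cases}
\min(C_0,C_1),&\eps\ge\DP(Y),\\
\min(C_{\rm large},D_{\rm small}),&\eps<\DP(Y),\ \text{groups of unequal size},\\
\min(D_0,D_1),&\eps<\DP(Y),\ \text{groups of equal size}.
\end{cases}
\end{equation}
Here $\DP(Y)$ is the parity gap of the ground truth, $C_a$ is the exponent $K_\phi$ in group $a$, and $D_a\ge2C_a$ is a Kullback--Leibler divergence. The first line is the known unconstrained rate. The other two improve on it because a fair rule has to change some labels anyway, and it can make those changes on the tasks about which the crowd is unsure.

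\paragraph{Contributions.}
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item \emph{Finite Crowds and Consistency:} We characterize $\cE_R$ within a factor $3$, for any numbers of classes and groups and with no assumption on the annotators (Proposition~\ref{prop:finite}). This gives a necessary and sufficient condition for $\cE_R\to0$ (Theorem~\ref{thm:cons}). The case $\eps=1$ contains the Bayesian part of the theorem of \citet{singer2026fair}. Under an active constraint, \eqref{eq:old} is not necessary.
\item \emph{Exact Exponents:} Our main result, Theorem~\ref{thm:main}, bounds the exponent of $\cE_R$ from both sides. Without features, the bounds coincide for two classes and every $\eps$, and for any number of classes when $\eps$ is below the smallest class probability. With features, they coincide for two classes and two groups at all but countably many $\eps$. The gain in \eqref{eq:three} is available from the vote count alone, but not from the hard consensus label (Corollary~\ref{cor:onecoin}).
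\item \emph{Algorithm:} With $I$ the exponent, $(\ln N)/I$ annotators is the sharp threshold for producing an optimal fair labeling of $N$ binary tasks. The threshold is attained without supervision (Theorem~\ref{thm:batch}).
\end{itemize}

\subsection{Related work}

\paragraph{Crowdsourcing.}
In the model of \citet{dawid1979}, error bounds for weighted votes are given by \citet{berend2014} and \citet{liyu2014}. \citet{berend1998} characterize when Majority Vote is consistent. \citet{gao2016exact} show that the optimal unconstrained exponent is the smallest average Chernoff information between two classes; see \citet{torgersen1981} for related rates in the comparison of experiments. Fair aggregation is studied by \citet{li2020} and \citet{singer2026fair}, and the calibration of aggregators by \citet{singer2026cal}.

\paragraph{Fairness.}
Optimal classifiers under parity constraints are described by \citet{zeng2022}, \citet{xian2023} and \citet{denis2024}. \citet{zeng2024} obtain minimax rates in the number of training examples, which is a different limit from ours. The noiseless optimum, our benchmark, is due to \citet{zhao2022} and \citet{xian2023}. The Wasserstein formula of the latter paper and the triangle inequality bound $\cE_R$ by twice the unconstrained Bayes error. This yields the Chernoff exponent, and we know of no better earlier bound. \citet{dutta2020} and \citet{nichani2026} use Chernoff information to compare how separable the classes are in different groups. In \citet{dutta2020}, equalizing false negative exponents lowers the error exponent. Our constraint and benchmark are different, and the effect has the opposite sign. For a single pair of hypotheses we use the classical arguments behind Chernoff's theorem and Stein's lemma \citep{cover2006}, the latter in the information-spectrum form of \citet{han2003}.

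\section{Problem Setting}

A task has a label $Y$ with $K\ge2$ possible values, a group $A$ with $M\ge2$ possible values, and features $X$. It receives votes $\tilde Y_1,\tilde Y_2,\dots$ We write $\PP_a,\E_a$ for conditioning on $A=a$, and assume
\[
\pi_a:=\PP(A=a)>0,\qquad q_{ak}:=\PP_a(Y=k)>0 .
\]
The aggregator sees $A$ and an observation $W$. By default $W=(X,\tilde Y_{1:R})$, but we also consider summaries of the votes. The posterior is $\eta_k:=\PP(Y=k\mid W,A)$.

A rule $\phi$ outputs $\hat Y=k$ with probability $\phi_k(W,A)$. Its risk is $\cR(\phi):=\PP(\hat Y\ne Y)$ and its \emph{rates} are $\mu_{ak}:=\E_a\phi_k$. It is \emph{$\eps$-fair}, for $\eps\in[0,1]$, if
\[
\DP(\hat Y):=\max_{a,b,k}|\mu_{ak}-\mu_{bk}|\le\eps .
\]
Let $\cP_\eps$ be the polytope of rate arrays satisfying this constraint. A rule with rates $\mu$ has risk at least
\[
T(\mu):=\sum_a\pi_a\Bigl(1-\sum_k\min(q_{ak},\mu_{ak})\Bigr)=\frac12\sum_{a,k}\pi_a|\mu_{ak}-q_{ak}|,
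\]
and a rule that observes $Y$ can attain this value by a maximal coupling.

\begin{definition}[Fair Oracle \& Excess Risk]
The oracle risk is $\cR^\circ_\eps:=\min_{\cP_\eps}T$, and $\cF$ is the set of minimizers. The excess risk of optimal fair aggregation is
\[
\cE_R:=\min\{\cR(\phi):\phi\text{ is $\eps$-fair}\}-\cR^\circ_\eps .
\]
\end{definition}

The minimum is attained, by weak-$*$ compactness. We write $\hat Y^\eps_R$ for the output of any minimizer. For two groups, a minimizer is the rule of \citet{singer2026fair}. For $\eps=1$, the Bayesian Vote is a minimizer and $\cE_R$ is its error probability.

By the \emph{binary setting} we mean $Y,A\in\{0,1\}$, with the groups named so that $\Delta:=\DP(Y)=q_{11}-q_{01}$. There we put $\cA:=\{a:\pi_a\le1/2\}$. This set consists of the smaller group, or of both groups if they have equal size.

\begin{lemma}\label{lem:oracle}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
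\item No difference $\mu_{ak}-q_{ak}$ takes both a positive and a negative value on $\cF$.
\item There is $\gamma=\gamma(\pi,q,\eps)\in(0,1]$ such that $T(\mu)-\cR^\circ_\eps\ge\gamma\min_{\mu'\in\cF}\|\mu-\mu'\|_1$ on $\cP_\eps$.
\item If $K=2$ or $\eps<\min_{a,k}q_{ak}$, every $\mu\in\cF$ has positive entries.
\item In the binary setting, $\cF$ consists of the arrays with $\mu_{aa}=q_{aa}-u_a$, where $u_0,u_1\ge0$, $u_0+u_1=(\Delta-\eps)_+$, and $u_a=0$ for $a\notin\cA$.
\end{enumerate}
\end{lemma}

\paragraph{The oracle sorts the classes into three types.}
In group $a$, class $k$ is a \emph{donor} ($k\in U_a$) if $\mu_{ak}<q_{ak}$ for some $\mu\in\cF$. It is a \emph{receiver} ($k\in V_a$) if $\mu_{ak}>q_{ak}$ for some $\mu\in\cF$. Otherwise it is \emph{fixed}. By (a), the types are disjoint, and averaging gives one $\mu^\circ\in\cF$ that satisfies all these strict inequalities. A pair of distinct classes is \emph{rigid} in group $a$ if it contains a fixed class or consists of two receivers. These notions depend only on $(\pi,q,\eps)$ and can be computed by linear programming.

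\paragraph{Annotator models.}
In the \emph{Dawid--Skene model}, the votes are independent given $(X,A,Y)$. We write $P^{x,a}_{r,k}$ for the law of $\tilde Y_r$ given $(X,A,Y)=(x,a,k)$. The \emph{one-coin model} is the two-class case with $P^{x,a}_{r,k}(k)=p_r(x,a)$ for both $k$.

\section{Theoretical Analysis}

We first reduce $\cE_R$ to problems that involve one class at a time. Suppose we must select a fraction $s$ of group $a$ so as to capture as much of class $k$ as possible. The loss relative to a selection that knows $Y$ is
\[
d_{ak}(s):=\min(q_{ak},s)-\max\{\E_a[t\,\eta_k]:\ t=t(W)\in[0,1],\ \E_at=s\}.
\]
The maximum is attained by a randomized threshold on $\eta_k$. The confusion inside a set $V$ of classes is measured by
\[
B_a(V):=\E_a\Bigl[\sum_{k\in V}\eta_k-\max_{k\in V}\eta_k\Bigr],\qquad B_a(\emptyset):=0 .
\]

\begin{proposition}\label{prop:finite}
For an arbitrary law of $(W,A,Y)$, set
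\begin{align*}
\Psi&:=\inf_{\mu\in\cP_\eps}\Bigl\{T(\mu)-\cR^\circ_\eps+\sum_a\pi_a\max\Bigl(\sum_kd_{ak}(\mu_{ak}),\ B_a(\{k:\mu_{ak}>q_{ak}\})\Bigr)\Bigr\},\\
\Psi^\circ&:=\min_{\mu\in\cF}\sum_{a,k}\pi_ad_{ak}(\mu_{ak})+\sum_a\pi_aB_a(V_a).
\end{align*}
Then
\[
\Psi\le\cE_R\le3\Psi\qquad\text{and}\qquad\tfrac\gamma2\Psi^\circ\le\cE_R\le2\Psi^\circ .
\]
Moreover,
\begin{equation}\label{eq:gap}
\bigl|\DP(\hat Y^\eps_R)-\min(\eps,\DP(Y))\bigr|\le\cE_R/\min_a\pi_a .
\end{equation}
\end{proposition}

The upper bounds merge the $K$ best selections into one rule with exactly the prescribed rates (Appendix~\ref{app:finite}). No constant depends on the annotators, so we may let the crowd grow. Define the set of labels that an infinite crowd cannot exclude:
\[
S:=\{k:\PP(Y=k\mid X,A,\tilde Y_1,\tilde Y_2,\dots)>0\}.
\]

\begin{theorem}[Consistency at Every Fairness Level]\label{thm:cons}
Let $W=(X,\tilde Y_{1:R})$, with arbitrary dependence between the votes. Then $\cE_R\to0$ if and only if there is $\mu\in\cF$ such that, in every group $a$,
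\begin{equation}\label{eq:iff}
\PP_a(S=\{k\})\ge\mu_{ak}\ \ (k\notin V_a),\qquad
\PP_a(k\in S)\le\mu_{ak}\ \ (k\in V_a),\qquad
\PP_a(|S\cap V_a|\ge2)=0 .
\end{equation}
In that case $\DP(\hat Y^\eps_R)\to\min(\eps,\DP(Y))$.

In particular, consider the binary setting and the one-coin model, with all skills and $\PP(Y=1\mid X,A)$ in $(0,1)$. Let $H$ be the event $\sum_r(p_r(X,A)-\frac12)^2<\infty$. Then $\cE_R\to0$ if and only if
\begin{equation}\label{eq:iffbin}
\sum_{a\in\cA}\PP_a(H,\,Y=a)\le(\Delta-\eps)_+\qquad\text{and}\qquad\PP_a(H)=0\ \text{ for }a\notin\cA .
\end{equation}
\end{theorem}

\paragraph{Interpretations.}
Condition \eqref{eq:old} makes the two laws of the vote sequence mutually singular. Then $S=\{Y\}$ and \eqref{eq:iff} holds, and $\eps=1$ gives the Bayesian statement of \citet{singer2026fair}. By \eqref{eq:iffbin}, their condition is also necessary for $\cE_R\to0$ when the ground truth is already $\eps$-fair. Otherwise, $\Delta-\eps$ is exactly the allowance for tasks that the crowd never resolves.

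\paragraph{Rate of convergence.}
The rate depends on the observations through two limits.

\begin{definition}\label{def:reg}
A sequence of observations $W=W_R$ is \emph{regular} if there are finite random variables $\Lambda_k\ge0$ and finite numbers $C_a(j,k)$ such that, for all $a$ and $j\neq k$,
\[
\frac1R\ln\frac{\eta_Y}{\eta_k}\to\Lambda_k\ \text{ in probability},\qquad
-\frac1R\ln\E_a\min(\eta_j,\eta_k)\to C_a(j,k).
\]
\end{definition}

For independent annotators these are the usual Stein and Chernoff exponents.

\begin{lemma}\label{lem:ds}
In the Dawid--Skene model, suppose that all $P^{x,a}_{r,k}(l)$ and all $\PP(Y=k\mid X,A)$ are at least some $\rho>0$. Suppose also that
\begin{align*}
\frac1R\sum_{r\le R}\mathrm{KL}(P^{x,a}_{r,j}\,\|\,P^{x,a}_{r,k})&\to D(x,a;j,k)&&\text{pointwise},\\
C_R(x,a;j,k):=-\min_{0\le t\le1}\frac1R\sum_{r\le R}\ln\sum_lP^{x,a}_{r,j}(l)^{1-t}P^{x,a}_{r,k}(l)^t&\to C(x,a;j,k)&&\text{uniformly in }x.
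\end{align*}
Then $W=(X,\tilde Y_{1:R})$ is regular. We have $\Lambda_k=D(X,A;Y,k)$, and $C_a(j,k)$ is the essential infimum of $C(X,a;j,k)$ under $\PP_a$.
\end{lemma}

Let $C_\eps$ be the minimum of $C_a(j,k)$ over all groups $a$ and all pairs rigid in $a$, with $\min\emptyset=\infty$. Call $(a,k)$ \emph{moving} if $k\in U_a\cup V_a$. To each moving $(a,k)$ we attach an event $\Omega_{ak}$, a margin $Z_{ak}$ and a quota $s_{ak}(\mu)$:
\[
\begin{array}{llll}
k\in U_a:&\quad\Omega_{ak}=\{Y=k\},&\quad Z_{ak}=\min_{j\ne k}\Lambda_j,&\quad s_{ak}(\mu)=\mu_{ak},\\[2pt]
k\in V_a:&\quad\Omega_{ak}=\{Y\ne k\},&\quad Z_{ak}=\Lambda_k,&\quad s_{ak}(\mu)=1-\mu_{ak}.
\end{array}
\]
A good rule has to find a fraction $s_{ak}(\mu)$ of the group on which $\Omega_{ak}$ is nearly certain. The fraction available at margin $\tau$ is $G_{ak}(\tau):=\PP_a(\Omega_{ak},\,Z_{ak}>\tau)$. Define
\begin{align*}
D^+_\eps&:=\sup\{\tau\in\R:\ \exists\mu\in\cF\ \ \forall(a,k)\text{ moving},\ s_{ak}(\mu)\le G_{ak}(\tau)\},\\
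D^-_\eps&:=\sup\{\tau\in\R:\ \exists\mu\in\cF\ \ \forall(a,k)\text{ moving},\ s_{ak}(\mu)<G_{ak}(\tau)\}.
\end{align*}
Taking $\mu^\circ$ and $\tau<0$ shows that $0\le D^-_\eps\le D^+_\eps$. If $\eps\ge\DP(Y)$, nothing moves, $D^\pm_\eps=\infty$, and every pair is rigid.

\begin{theorem}[Exponent of Optimal Fair Aggregation]\label{thm:main}
For regular observations and any $K$, $M$ and $\eps$,
\begin{equation}\label{eq:main}
\min(C_\eps,D^-_\eps)\le\liminf_{R\to\infty}-\frac{\ln\cE_R}R\le\limsup_{R\to\infty}-\frac{\ln\cE_R}R\le\min(C_\eps,D^+_\eps).
\end{equation}
The two sides coincide when $\eps\ge\DP(Y)$, and in the following cases.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\Lambda_k=D_A(Y,k)$ is a function of $(A,Y)$, as in Lemma~\ref{lem:ds} without features. If $K=2$ or $\eps<\min_{a,k}q_{ak}$, both sides equal
\begin{equation}\label{eq:closed}
I_\eps=\min_a\ \min\Bigl\{\min_{\{j,k\}\text{ rigid in }a}C_a(j,k),\ \ \min_{j\in U_a,\ k\ne j}D_a(j,k)\Bigr\}.
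\end{equation}
For the remaining $K$ and $\eps$, the left side of \eqref{eq:main} is still at least $I_\eps$.
\item In the binary setting with $\eps<\Delta$, let $m(\tau):=\sum_{a\in\cA}\PP_a(Y=a,\ \Lambda_{1-a}\le\tau)$. Then $C_\eps=\min_{a\notin\cA}C_a(0,1)$ and
\[
D^-_\eps=\sup\{\tau:m(\tau)<\Delta-\eps\},\qquad D^+_\eps=\sup\{\tau:m(\tau)\le\Delta-\eps\}.
\]
These two quantiles are equal for all but countably many $\eps$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, estimates each term of $\Psi^\circ$. In the unconstrained exponent of \citet{gao2016exact}, every pair of classes contributes its Chernoff information. In \eqref{eq:closed}, only rigid pairs do.

\paragraph{Bayesian Vote, Majority Vote and hard labels.}
The theorem also shows how much of the vote a post-processing method needs to see.

\begin{corollary}\label{cor:onecoin}
Consider the binary setting and the one-coin model without features, with skills in $[\rho,1-\rho]$ for some $\rho>0$. Suppose that the empirical law of $p_1(a),\dots,p_R(a)$ converges weakly to a law $\nu_a$ of mean $\bar p_a>1/2$. Let
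\[
J_a(u):=\sup_{\theta\in\R}\Bigl\{\theta u-\int\ln\bigl(p+(1-p)e^\theta\bigr)\,d\nu_a(p)\Bigr\}.
\]
Then \eqref{eq:three} holds for each of the following observations, and $D_a\ge2C_a>0$ in the first two rows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Observation $W$&$C_a$&$D_a$\\
\midrule
all votes $\tilde Y_{1:R}$&$-\int\ln\bigl(2\sqrt{p(1-p)}\bigr)\,d\nu_a$&$\int(2p-1)\ln\frac p{1-p}\,d\nu_a$\\[2pt]
the count $\sum_r\tilde Y_r$&$J_a(1/2)$&$J_a(\bar p_a)$\\[2pt]
the label of the Bayesian Vote&as in the first row&$C_a$\\[2pt]
the label of Majority Vote&as in the second row&$C_a$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The two values of $C_a$ are the limits of the exponents $K_{\phi^\star}$ and $K_{\phi^{\rm MV}}$ used by \citet{singer2026fair}. Those exponents are therefore exact, at every $\eps$, for rules that read only the consensus label and the group. Rules that read the underlying score can do exponentially better. This agrees with the experiments of \citet{singer2026fair}, in which score-based post-processing outperforms the label-based method of \citet{li2020}.

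\section{The RankFlip Post-Processing Algorithm}

The rule $\hat Y^\eps_R$ uses the true posterior. We now show that the same exponent governs a problem in which only the votes, features and groups are available.

Take the binary setting with $N$ independent tasks, of which $N_a=\pi_aN$ are drawn from $\PP_a$. Here $\pi_a$ is rational and $N$ ranges over values for which $N_a$ is an integer. Put $n:=\min(N_0,N_1)$. For $y\in\{0,1\}^N$, let
\[
g(y):=\frac1{N_1}\sum_{i:A_i=1}y_i-\frac1{N_0}\sum_{i:A_i=0}y_i .
\]
An \emph{optimal fair labeling} minimizes the Hamming distance to the true labels $Y_{1:N}$ subject to $|g(y)|\le\eps$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: RankFlip}\\[2pt]
\textbf{Input:} votes $\tilde Y_{ir}$, features $X_i$ from a finite set, groups $A_i$, tolerance $\eps$.\\[2pt]
\textbf{Step 0:} Among the $N_{xa}$ tasks with $(X_i,A_i)=(x,a)$, let $N_{rxa}$ count those on which annotator $r$ agrees with Majority Vote. Set $\hat p_r(x,a)=(1+N_{rxa})/(2+N_{xa})$.\\[2pt]
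\textbf{Step 1:} Compute $\hat L_i=\sum_r(2\tilde Y_{ir}-1)\ln\frac{\hat p_r(X_i,A_i)}{1-\hat p_r(X_i,A_i)}$ and $h_i=\ind\{\hat L_i\ge0\}$. If $|g(h)|\le\eps$, return $h$. If $g(h)<-\eps$, exchange the names of the groups.\\[2pt]
\textbf{Step 2:} Call $i$ a \emph{candidate} if $A_i\in\cA$ and $h_i=A_i$. Flip the labels of the $\lceil n(g(h)-\eps)\rceil$ candidates with the smallest $|\hat L_i|$, and return the result.
\end{minipage}}
\end{center}

The ingredients are standard. Steps 0 and 1 are one round of iterated weighted voting \citep{dawid1979,liyu2014}. Flipping the least confident labels is the massaging idea of \citet{kamiran2012}. What is new is that they reach the information-theoretic threshold.

\begin{theorem}[Sharp Crowd Size]\label{thm:batch}
Consider the one-coin model with finitely many feature values, each $(x,a)$ having positive probability, and let $0<\eps<\Delta$. Suppose that the skills and $\PP(Y=1\mid X,A)$ lie in $[\rho,1-\rho]$ for some $\rho>0$. Suppose that, for each $(x,a)$, the empirical law of the skills converges weakly to a law of mean greater than $1/2$. Let $C_\eps,D^\pm_\eps$ be as in Theorem~\ref{thm:main}(ii) for $W=(X,\tilde Y_{1:R})$, and let $R/\ln N\to c\in(0,\infty)$.
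\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $c\min(C_\eps,D^-_\eps)>1$, RankFlip returns an optimal fair labeling with probability tending to $1$.
\item If $c\min(C_\eps,D^+_\eps)<1$, every procedure returns one with probability tending to $0$, even if it knows all the model parameters.
\end{enumerate}
\end{theorem}

The two conditions meet for all but countably many $\eps$, and for every $\eps\in(0,\Delta)$ if there are no features.

\paragraph{Implementation.}
RankFlip runs in time $O(NR+N\ln N)$. Each group in $\cA$ contains at least $n\,g(h)$ candidates, so Step~2 is well defined. Each flip lowers $g$ by $1/n$, so Step~2 ends with $g\in(\eps-1/n,\eps]$. The output therefore satisfies $|g|\le\eps$ on every input with $n\ge1/(2\eps)$, whether or not the model holds.

\section{Illustrations}

The following examples evaluate our formulas in the binary setting with $0<\eps<\Delta$.

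\paragraph{A crowd that is less reliable on the smaller group.}
Let every annotator have skill $0.8$ on the larger group and $0.7$ on the smaller one. Then $C_{\rm large}\approx0.223$, $C_{\rm small}\approx0.087$ and $D_{\rm small}\approx0.339$. Recovering all true labels before repairing them takes about $11.5\ln N$ annotators \citep{gao2016exact}. RankFlip produces an equally good fair labeling with about $4.5\ln N$. For equal groups and skill $0.7$ on both, the figures are $11.5\ln N$ and $3.0\ln N$.

\paragraph{Arbitrarily hard tasks.}
Take equal groups, $X$ uniform on $[0,1]$ and independent of $(A,Y)$, and $p_r(x,a)=\frac12+\frac x4$. The Chernoff bound is $\E e^{-RK_{\phi^\star}}=\int_0^1(1-x^2/4)^{R/2}dx$, which has order $R^{-1/2}$, and the unconstrained exponent is $0$. In contrast, Theorem~\ref{thm:main}(ii) gives exponential convergence:
\[
-\frac1R\ln\cE_R\to\frac{x_\eps}2\ln\frac{2+x_\eps}{2-x_\eps}>0,\qquad x_\eps=\frac{\Delta-\eps}{1+\Delta}.
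\]

\section{Conclusion}

The optimal $\eps$-fair aggregator approaches its oracle under weaker conditions than the unconstrained vote, and often at a faster rate. Our finite-crowd bounds and our consistency criterion cover all instances. The exponent is determined whenever the two sides of \eqref{eq:main} agree. They can differ when a quota is met exactly at a gap in the distribution of margins, or when the oracle may empty a class; there we only bracket the exponent. The unsupervised threshold is proved for two labels, two groups and finitely many feature values, and remains open beyond that case.

\section*{Impact Statement}

Our rates concern the risk in excess of the fair oracle. They do not reduce the oracle's own cost $\cR^\circ_\eps$. With two unequal groups that cost falls entirely on the smaller one, which should be weighed before adopting this objective.

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}

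(a) The function $T$ is a positive combination of the convex functions $|\mu_{ak}-q_{ak}|$. If one difference had opposite signs at two minimizers, $T$ would be strictly smaller at their midpoint.

(b) We use the theorem of \citet{hoffman1952}: the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. Since $T$ is a maximum of finitely many affine functions, $\cF=\{\mu\in\cP_\eps:T(\mu)\le\cR^\circ_\eps\}$ is such a set. For $\mu\in\cP_\eps$, the largest violation is $T(\mu)-\cR^\circ_\eps$.

(c) If $K=2$, clip each $\mu_{a1}$ to the interval $[\min_bq_{b1},\max_bq_{b1}]\subset(0,1)$. This preserves fairness, and it strictly decreases $T$ unless it changes nothing.

Now let $\eps<\min q_{ak}$, and suppose that $\mu\in\cF$ has $\mu_{ak}=0$. Then $\mu_{bk}\le\eps<q_{bk}$ for every $b$. Replace every row $\mu_b$ by $(1-\theta)\mu_b+\theta e_k$, where $e_k$ is the point mass at $k$. This preserves fairness. In $T(\mu)=\sum_{b,j}\pi_b(\mu_{bj}-q_{bj})_+$, for small $\theta>0$, the zero terms stay zero and the positive terms strictly decrease. A positive term exists because $\mu\ne q$. This contradicts $\mu\in\cF$.

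(d) If $\eps\ge\Delta$, then $\cF=\{q\}$. Otherwise, write $\mu_{aa}=q_{aa}-u_a$. Then $\mu_{11}-\mu_{01}=\Delta-u_0-u_1$, so fairness forces $u_0+u_1\ge\Delta-\eps$. Hence $T(\mu)=\sum_a\pi_a|u_a|\ge(\Delta-\eps)\min_a\pi_a$. Equality holds exactly for the stated $u$, all of which are feasible. \qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Both terms in the definition of $d_{ak}$ are nondecreasing and $1$-Lipschitz in $s$, so $d_{ak}$ is $1$-Lipschitz. Since $\E_a\eta_k=q_{ak}$,
\begin{equation}\label{eq:dforms}
d_{ak}(s)=\min_{\E_at=s}\E_a[t(1-\eta_k)]\quad(s\le q_{ak}),\qquad
d_{ak}(s)=\min_{\E_at=s}\E_a[(1-t)\eta_k]\quad(s\ge q_{ak}).
\end{equation}

\begin{lemma}[Merging selections]\label{lem:merge}
Fix a group $a$, a probability vector $\mu_a$, and a set $V$ of classes such that $\mu_{ak}\le q_{ak}$ for $k\notin V$. There is a rule with rates exactly $\mu_a$ in group $a$ and
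\[
\PP_a(\hat Y=Y)\ge\sum_k\min(q_{ak},\mu_{ak})-2\sum_kd_{ak}(\mu_{ak})-B_a(V).
\]
\end{lemma}

\begin{proof}
Let $t_k$ attain $d_{ak}(\mu_{ak})$. At each value of $W$, order the classes by decreasing posterior, breaking ties by index. Write $j\prec k$ if $j$ comes before $k$, and set
\[
\sigma_k:=t_k\prod_{j\prec k}(1-t_j).
\]
Then $\sum_k\sigma_k=1-\prod_k(1-t_k)\le1$. The deficits $\delta_k:=\mu_{ak}-\E_a\sigma_k$ are nonnegative, and their sum is $\delta:=\E_a[1-\sum_k\sigma_k]$. Put $\phi_k:=\sigma_k+(1-\sum_j\sigma_j)\delta_k/\delta$, or $\phi:=\sigma$ if $\delta=0$. This is a rule with rates $\mu_a$. Since $\phi_k\ge\sigma_k$,
\[
\PP_a(\hat Y=Y)\ge\sum_k\bigl(\min(q_{ak},\mu_{ak})-d_{ak}(\mu_{ak})\bigr)-\E_a\sum_k(t_k-\sigma_k)\eta_k .
\]

We bound the last sum pointwise. The members of $V$ other than the first one contribute at most $\sum_{k\in V}\eta_k-\max_{k\in V}\eta_k$. For every remaining class $k$, use
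\[
(t_k-\sigma_k)\eta_k\le\sum_{j\prec k}t_jt_k\min(\eta_j,\eta_k).
\]
Each unordered pair occurs at most once in these sums. Each pair that occurs has a member outside $V$: either $k\notin V$, or $k$ is the first member of $V$ and then $j\notin V$. If $l$ is such a member and $l'$ is the other one, the pair contributes at most $t_l\eta_{l'}$. The total is therefore at most $\sum_{l\notin V}t_l(1-\eta_l)$. By \eqref{eq:dforms}, this has expectation $\sum_{l\notin V}d_{al}(\mu_{al})$.
\end{proof}

\paragraph{Upper bounds.}
Apply Lemma~\ref{lem:merge} in every group. With $\mu\in\cP_\eps$ and $V=\{k:\mu_{ak}>q_{ak}\}$, it gives $\cE_R\le3\Psi$. With $\mu\in\cF$ and $V=V_a$, it gives $\cE_R\le2\Psi^\circ$.

\paragraph{Lower bounds.}
Let $\phi$ be an optimal fair rule, with rates $\mu$. Put $\ell_{ak}:=\min(q_{ak},\mu_{ak})-\E_a[\phi_k\eta_k]$. Then
\begin{equation}\label{eq:decomp}
\cE_R=T(\mu)-\cR^\circ_\eps+\sum_{a,k}\pi_a\ell_{ak},\qquad\ell_{ak}\ge d_{ak}(\mu_{ak})\ge0 .
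\end{equation}
For any nonempty $V$ we have $\sum_{k\in V}\phi_k\eta_k\le\max_{k\in V}\eta_k$. Hence
\begin{equation}\label{eq:B}
B_a(V)\le\sum_{k\in V}\E_a[(1-\phi_k)\eta_k]=\sum_{k\in V}\bigl(\ell_{ak}+(q_{ak}-\mu_{ak})_+\bigr).
\end{equation}
Taking $V=\{k:\mu_{ak}>q_{ak}\}$ and using \eqref{eq:decomp} gives $\Psi\le\cE_R$.

Next, let $\mu'\in\cF$ be closest to $\mu$ in $\|\cdot\|_1$. We have $d_{ak}(\mu'_{ak})\le\ell_{ak}+|\mu_{ak}-\mu'_{ak}|$. For $k\in V_a$ we have $\mu'_{ak}\ge q_{ak}$, so $(q_{ak}-\mu_{ak})_+\le|\mu_{ak}-\mu'_{ak}|$. By \eqref{eq:B} with $V=V_a$, Lemma~\ref{lem:oracle}(b) and \eqref{eq:decomp},
\[
\Psi^\circ\le2\sum_{a,k}\pi_a\ell_{ak}+2\|\mu-\mu'\|_1\le\frac2\gamma\cE_R .
\]

\paragraph{The parity gap.}
Write $\pi_*=\min_a\pi_a$ and $\Delta=\DP(Y)$. Each coordinate of a difference of two probability vectors is bounded by their total variation distance. So any rate array $\mu$ with parity gap $e$ satisfies $|e-\Delta|\le T(\mu)/\pi_*$. If $\eps\ge\Delta$, then $\cR^\circ_\eps=0$ and \eqref{eq:gap} follows.

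If $\eps<\Delta$, the same inequality gives $\cR^\circ_\eps\ge\pi_*(\Delta-\eps)$. The map $e\mapsto\cR^\circ_e$ is convex and vanishes at $\Delta$. For $e=\DP(\hat Y^\eps_R)\le\eps$, we obtain
\[
\cE_R\ge\cR^\circ_e-\cR^\circ_\eps\ge(\eps-e)\frac{\cR^\circ_\eps}{\Delta-\eps}\ge\pi_*(\eps-e),
\]
which is \eqref{eq:gap}. \qed

\section{Proof of Theorem~\ref{thm:cons}}

Let $\eta^R$ be the posterior given $R$ votes and $\eta^\infty$ the posterior given all votes. By martingale convergence, $\eta^R\to\eta^\infty$ in $L^1$. Thus $B_a(V_a)$ converges to its value under $\eta^\infty$.

Given a selection $t$ based on all votes, its conditional expectation given $(X,A,\tilde Y_{1:R})$ has the same mean and the same integral against $\eta_k^R$. Consequently
\[
0\le d^R_{ak}(s)-d^\infty_{ak}(s)\le\E_a|\eta^R_k-\eta^\infty_k|\qquad\text{for all }s.
\]
So $\Psi^\circ$ converges to its value $\Psi^\circ_\infty$ under $\eta^\infty$. By Proposition~\ref{prop:finite}, $\cE_R\to0$ if and only if $\Psi^\circ_\infty=0$. As $\cF$ is compact, this means that all terms vanish at one $\mu\in\cF$. By \eqref{eq:dforms}:
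\begin{itemize}[itemsep=0pt]
\item for $k\notin V_a$, $d^\infty_{ak}(\mu_{ak})=0$ if and only if $\PP_a(\eta^\infty_k=1)\ge\mu_{ak}$;
\item for $k\in V_a$, $d^\infty_{ak}(\mu_{ak})=0$ if and only if $\PP_a(\eta^\infty_k>0)\le\mu_{ak}$.
\end{itemize}
Also, $B_a(V_a)$ vanishes if and only if almost surely at most one receiver has positive posterior. These are the conditions \eqref{eq:iff}. The statement on the parity gap follows from \eqref{eq:gap}.

For the one-coin case we use the theorem of \citet{kakutani1948}: two product measures with equivalent factors are equivalent if the squared Hellinger distances of the factors are summable, and mutually singular otherwise. For Bernoulli laws with parameters $p$ and $1-p$, that squared distance is within constant factors of $(p-\frac12)^2$. Hence, almost surely, $S=\{0,1\}$ on $H$ and $S=\{Y\}$ off $H$.

Parametrize $\cF$ as in Lemma~\ref{lem:oracle}(d). If $\eps<\Delta$ and $a\in\cA$, then $U_a=\{a\}$ and $V_a=\{1-a\}$, and \eqref{eq:iff} reduces to $\PP_a(H,Y=a)\le u_a$. In all other cases both classes are fixed, and \eqref{eq:iff} reduces to $\PP_a(H)=0$, which is equivalent to $\PP_a(H,Y=a)=0$. A suitable $u$ exists exactly when \eqref{eq:iffbin} holds. \qed

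\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:finite}, we may replace $\cE_R$ by $\Psi^\circ=\Theta_R+\Gamma_R$, where
\[
\Theta_R:=\sum_a\pi_a\Bigl(B_a(V_a)+\sum_{k\text{ fixed in }a}d_{ak}(q_{ak})\Bigr),\qquad
\Gamma_R:=\min_{\mu\in\cF}\sum_{(a,k)\text{ moving}}\pi_ad_{ak}(\mu_{ak}).
\]

\paragraph{Step 1: rigid pairs.}
Averaging the two expressions in \eqref{eq:dforms} gives $d_{ak}(q_{ak})\ge\frac12\E_a\min(\eta_k,1-\eta_k)$. The choice $t=\eta_k$ gives $d_{ak}(q_{ak})\le\E_a\min(\eta_k,1-\eta_k)$.

Pointwise, $\min(\eta_k,1-\eta_k)$ lies between the maximum and the sum of $\min(\eta_j,\eta_k)$ over $j\ne k$. Likewise, the integrand of $B_a(V_a)$ lies between the maximum and the sum of $\min(\eta_j,\eta_k)$ over pairs in $V_a$. So $\Theta_R$ is within constant factors of the sum of $\E_a\min(\eta_j,\eta_k)$ over all groups and their rigid pairs. Therefore $-R^{-1}\ln\Theta_R\to C_\eps$. If nothing moves, $\Gamma_R=0$ and \eqref{eq:main} is proved.

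\paragraph{Step 2: the supply of reliable tasks.}
For a moving $(a,k)$, let $\xi_{ak}$ be the posterior probability that $\Omega_{ak}$ fails. Thus $\xi_{ak}=\sum_{j\ne k}\eta_j$ for a donor and $\xi_{ak}=\eta_k$ for a receiver. By \eqref{eq:dforms}, with $t$ replaced by $1-t$ for receivers,
\begin{equation}\label{eq:sel}
d_{ak}(\mu_{ak})=\min\{\E_a[t\,\xi_{ak}]:\E_at=s_{ak}(\mu)\}\qquad(\mu\in\cF).
\end{equation}
We have $1\le1/\eta_Y=\sum_j\eta_j/\eta_Y$ and $\Lambda_j\ge0$, so $R^{-1}\ln\eta_Y\to0$ in probability. Hence $-R^{-1}\ln\eta_j\to\Lambda_j$ and $-R^{-1}\ln\xi_{ak}\to Z_{ak}$ in probability. By the definition of $\xi_{ak}$, we also have $\PP_a(\Omega_{ak}^c,\ \xi_{ak}\le e^{-R\tau})\le e^{-R\tau}$. It follows that, for $\tau>0$ and $\tau'<\tau$,
\begin{equation}\label{eq:supply}
G_{ak}(\tau)\le\liminf_R\PP_a(\xi_{ak}\le e^{-R\tau})\le\limsup_R\PP_a(\xi_{ak}\le e^{-R\tau})\le G_{ak}(\tau').
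\end{equation}

\paragraph{Step 3: upper bound on $\Gamma_R$.}
Since $\Gamma_R$ is bounded, there is nothing to prove if $D_\eps^-=0$. Otherwise, let $0<\tau<D^-_\eps$. The $G_{ak}$ are nonincreasing, so some $\mu\in\cF$ has $s_{ak}(\mu)<G_{ak}(\tau)$ for all moving $(a,k)$. By \eqref{eq:supply}, for large $R$, each problem \eqref{eq:sel} admits a selection supported on $\{\xi_{ak}\le e^{-R\tau}\}$. Thus $\Gamma_R\le Ke^{-R\tau}$.

\paragraph{Step 4: lower bound on $\Gamma_R$.}
There is nothing to prove if $D^+_\eps=\infty$. Otherwise, let $D^+_\eps<\tau'<\tau$. By compactness of $\cF$,
\[
\kappa:=\min_{\mu\in\cF}\ \max_{(a,k)\text{ moving}}\bigl(s_{ak}(\mu)-G_{ak}(\tau')\bigr)>0 .
\]
By \eqref{eq:supply}, for large $R$, we have $\PP_a(\xi_{ak}\le e^{-R\tau})\le G_{ak}(\tau')+\kappa/2$ for all moving $(a,k)$. So for every $\mu\in\cF$, one of the selections in \eqref{eq:sel} must put mass at least $\kappa/2$ on $\{\xi_{ak}>e^{-R\tau}\}$. Hence $\Gamma_R\ge\frac\kappa2e^{-R\tau}\min_a\pi_a$. Steps 1, 3 and 4 prove \eqref{eq:main}.

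\paragraph{Step 5: case (i).}
Let $D_*$ be the minimum of $D_a(j,k)$ over $a$, $j\in U_a$ and $k\ne j$, so that $I_\eps=\min(C_\eps,D_*)$. On the event $\{A=a,Y=j\}$, which has positive probability, $-R^{-1}\ln\min(\eta_j,\eta_k)\to D_a(j,k)$ in probability. Hence $C_a(j,k)\le D_a(j,k)$.

Let $\tau<I_\eps$. For a donor $k$, we have $Z_{ak}\ge D_*>\tau$ on $\Omega_{ak}$. For a receiver $k$ and a true label $j\ne k$, there are two possibilities. Either $j$ is a donor and $D_a(j,k)\ge D_*$, or $\{j,k\}$ is rigid and $D_a(j,k)\ge C_\eps$. Again $Z_{ak}>\tau$ on $\Omega_{ak}$. Thus $G_{ak}(\tau)=\PP_a(\Omega_{ak})>s_{ak}(\mu^\circ)$ for all moving $(a,k)$, and $D^-_\eps\ge I_\eps$.

If $\tau\ge D_*$, some donor has $G_{ak}(\tau)=0$. When $K=2$ or $\eps<\min q_{ak}$, its quota is positive on all of $\cF$, by Lemma~\ref{lem:oracle}(c). Hence $D^+_\eps\le D_*$, and both sides of \eqref{eq:main} equal $I_\eps$.

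\paragraph{Step 6: case (ii).}
By Lemma~\ref{lem:oracle}(d), the pair $\{0,1\}$ is rigid exactly when $a\notin\cA$. For $a\in\cA$, both classes have event $\{Y=a\}$, margin $\Lambda_{1-a}$ and quota $q_{aa}-u_a$. The inequality $s_{ak}(\mu)\le G_{ak}(\tau)$ therefore reads $\PP_a(Y=a,\Lambda_{1-a}\le\tau)\le u_a$. Since $\sum_{a\in\cA}u_a=\Delta-\eps$, these inequalities can all be met if and only if $m(\tau)\le\Delta-\eps$. The same holds with strict inequalities. Finally, $m=\Delta-\eps$ on $(D^-_\eps,D^+_\eps)$. These open intervals are disjoint for distinct $\eps$, so only countably many are nonempty. \qed

\section{Regularity of the crowd models}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
Put $b=\ln(1/\rho)$. Given $(X,A,Y)$, the variable $\ln(\eta_Y/\eta_k)$ is a bounded prior term plus a sum of $R$ independent terms. These terms are bounded by $b$, and their means are the Kullback--Leibler divergences. Chebyshev's inequality gives the first limit in Definition~\ref{def:reg}.

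For the second limit, fix $(x,a)$. Let $Q_j,Q_k$ be the two laws of the vote vector and $L=\ln(Q_k/Q_j)$. The function $\psi(t)=\ln\sum Q_j^{1-t}Q_k^t$ is convex and vanishes at $0$ and $1$. So it has a minimizer $t\in(0,1)$ with $\psi'(t)=0$ and $\psi(t)=-RC_R$. Under the product law $Q=Q_j^{1-t}Q_k^te^{RC_R}$, the variable $L$ has mean $0$ and variance at most $Rb^2$. Moreover,
\[
Qe^{-RC_R-|L|}\le\min(Q_j,Q_k)\le Qe^{-RC_R}.
\]
Summing over vote vectors, and using Jensen's inequality and the bound on the priors, we get
\[
\rho\,e^{-RC_R-b\sqrt R}\le\E[\min(\eta_j,\eta_k)\mid X=x,A=a]\le e^{-RC_R}.
\]
Now integrate over $x$. The claim follows from the uniform convergence of $C_R$ and from $\|e^{-C}\|_{L^R(\PP_a)}\to\|e^{-C}\|_{L^\infty(\PP_a)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onecoin}]
By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:oracle}(d), it suffices to check regularity with $C_a(0,1)=C_a$ and $\Lambda_{1-Y}=D_A$. We fix a group and drop its index. Let $Q_y$ be the law of the votes given $Y=y$.

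\emph{All votes.} Here $\psi$ is symmetric about $t=1/2$, so Lemma~\ref{lem:ds} gives the stated values. With $z=2p-1$, the integrands of $C$ and $D$ are $\sum_{j\ge1}z^{2j}/(2j)$ and $\sum_{j\ge1}2z^{2j}/(2j-1)$. Hence $D\ge2C$, and $C>0$ because $\bar p>1/2$.

\emph{The count.} Let $\Sigma=\sum_r\tilde Y_r$, and define $J_R$ like $J$ from the empirical law of the skills. For $u\in(0,1)$, the maximizing $\theta$ is within $\ln(1/\rho)$ of $\ln\frac u{1-u}$. Thus $J_R\to J$ locally uniformly on $(0,1)$. We claim that
\begin{equation}\label{eq:local}
(R+1)^{-1}e^{-RJ_R(l/R)}\le Q_0(\Sigma=l)\le e^{-RJ_R(l/R)}\qquad(0<l<R).
\end{equation}
The upper bound is Chernoff's and also holds for $l\in\{0,R\}$. For the lower bound, tilt $Q_0$ by $e^{\theta\Sigma}$ so that $\Sigma$ has mean $l$. Then $Q_0(\Sigma=l)$ equals $e^{-RJ_R(l/R)}$ times the tilted probability of $\{\Sigma=l\}$. When a sum of independent Bernoulli variables has an integer mean, that mean is a mode \citep{darroch1964}. So the tilted probability is at least $1/(R+1)$.

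Now $Q_1(\Sigma=l)=Q_0(\Sigma=R-l)$ and $J(1-\bar p)=0$. Also, $\Sigma/R$ tends in probability to $\bar p$ under $Q_1$ and to $1-\bar p$ under $Q_0$. So \eqref{eq:local} gives $D=J(\bar p)$. By convexity of $J_R$, we have $\min_yQ_y(\Sigma=l)\le e^{-RJ_R(1/2)}$ for every $l$. The term $l=\lfloor R/2\rfloor$ has a matching exponent, so $C=J(1/2)$. This is positive since $1-\bar p\ne1/2$. As $1/2$ is the midpoint of $1-\bar p$ and $\bar p$, convexity gives $D\ge2C$.

\emph{Hard labels.} Suppose that both conditional error probabilities of a label $W$ are $e^{-R(C+o(1))}$ with $C>0$. For large $R$, $\E\min(\eta_0,\eta_1)=\PP(W\ne Y)$, and on $\{W=Y\}$ Bayes' formula gives $\eta_Y/\eta_{1-Y}=e^{R(C+o(1))}$. So $W$ is regular with $D=C$.

For Majority Vote, the two error probabilities are $Q_0(\Sigma\ge R/2)$ and $Q_0(\Sigma>R/2)$. Both have exponent $J(1/2)$, by Chernoff's bound and by \eqref{eq:local} at $l=\lfloor R/2\rfloor+1$.

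For the Bayesian Vote, let $L=\ln(Q_1/Q_0)$. By symmetry, the two error probabilities are $Q_0(L\ge t_0)$ and $Q_0(L>-t_0)$ for a constant $t_0$. We have $Q_0=e^{-RC_R-L/2}Q$, where $Q$ is uniform on $\{0,1\}^R$. Under $Q$, $L$ is a sum of bounded independent symmetric terms with variance of order $R$. By the central limit theorem, $Q(|t_0|<L\le\sqrt R)$ stays bounded away from $0$. Both probabilities therefore lie between a constant times $e^{-RC_R-\sqrt R/2}$ and a constant times $e^{-RC_R}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}

We write w.h.p.\ for ``with probability tending to $1$''. Lemma~\ref{lem:ds} applies, and $\Lambda_{1-Y}=D(X,A)$ for some positive numbers $D(x,a)$. Since $g(Y_{1:N})\to\Delta$ in probability, we have $g(Y_{1:N})>\eps$ w.h.p. We take $n\ge1/(2\eps)$.

\paragraph{Optimal fair labelings.}
Suppose $g(Y_{1:N})>\eps$. For a labeling $y$, let $f_a$ count the tasks of group $a$ with $(Y_i,y_i)=(a,1-a)$, and let $w_a$ count those with $(Y_i,y_i)=(1-a,a)$. Then
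\[
g(y)=g(Y_{1:N})-\sum_a(f_a-w_a)/N_a .
\]
Fairness forces $f_0+f_1\ge n^*:=\lceil n(g(Y_{1:N})-\eps)\rceil$. Conversely, $n^*$ changes of the first kind in a group of size $n$ are available and give a fair labeling. So the optimal distance is $n^*$, and every optimal fair labeling has
\begin{equation}\label{eq:opt}
w_0=w_1=0,\qquad f_0+f_1=n^*.
\end{equation}
If there is a group $b\notin\cA$, fairness also gives $f_{1-b}+f_bn/N_b>n^*-1$. With \eqref{eq:opt}, this yields
\begin{equation}\label{eq:few}
f_b<\pi_b/(2\pi_b-1).
\end{equation}

\paragraph{Proof of (i).}
Choose $\tau$ and $\delta>0$ such that
\[
1/c<\tau-\delta,\qquad\tau+\delta<D^-_\eps,\qquad c(C_\eps-\delta)>1,\qquad\delta<\min_{x,a}D(x,a).
\]
Let $L_i$ be the score $\hat L_i$ computed with the true skills, and put $L_i':=(2Y_i-1)L_i$. Then $L'_i/R\to D(X_i,A_i)$ in probability. Conditionally on $(X_i,A_i)$, direct computation gives
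\begin{equation}\label{eq:mgf}
\E e^{-L'_i}=1,\qquad\E e^{-L'_i/2}=e^{-RC_R(X_i,A_i;0,1)}.
\end{equation}

\emph{The scores are accurate.} W.h.p.\ every $N_{xa}$ is of order $N$. By Hoeffding's inequality, Majority Vote errs on a task with probability $o(1)$, so it errs on $o_\PP(N)$ tasks. By Hoeffding's inequality and a union bound over the $O(\ln N)$ triples $(r,x,a)$, the empirical rates of agreement with the true labels converge uniformly to the skills. Hence $\max_{r,x,a}|\hat p_r(x,a)-p_r(x,a)|\to0$ in probability. The log-odds function is Lipschitz on $[\rho/2,1-\rho/2]$, so w.h.p.
\[
\max_i|\hat L_i-L_i|\le\delta R .
\]
We work on this event. The probability estimates below involve only the true scores, so no independence between $\hat p$ and the votes is needed.

\emph{Few labels $h_i$ are wrong, and none in a larger group.} If $h_i\ne Y_i$, then $L'_i\le\delta R$, which holds for $o_\PP(N)$ tasks. Thus $g(h)\to\Delta$ in probability. W.h.p.\ the groups are not renamed, and Step~2 flips $n(\Delta-\eps+o_\PP(1))$ labels. In a group $b\notin\cA$, by \eqref{eq:mgf}, the expected number of tasks with $L'_i\le\delta R$ is at most $Ne^{-R(C_\eps-\delta/2+o(1))}\to0$. So w.h.p.\ $h$ is correct on that whole group.

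\emph{Every wrong candidate is flipped.} If $h_i\ne Y_i$ and $|\hat L_i|>R\tau$, then $L'_i<-R(\tau-\delta)$. By \eqref{eq:mgf}, the latter happens for some $i$ with probability at most $Ne^{-R(\tau-\delta)}\to0$. So w.h.p.\ every wrong candidate has $|\hat L_i|\le R\tau$.

A candidate with $|\hat L_i|\le R\tau$ is either wrong, or has $Y_i=A_i$ and $L'_i\le R(\tau+\delta)$. The number of such candidates is therefore at most $n(m(\tau+\delta)+o_\PP(1))$. Since $m(\tau+\delta)<\Delta-\eps$, w.h.p.\ Step~2 flips all of them.

The output $y$ thus has $w_0=w_1=0$, and $f_b=0$ for $b\notin\cA$. So $g(y)=g(Y_{1:N})-(f_0+f_1)/n$. Since $g(y)\in(\eps-1/n,\eps]$, we get $f_0+f_1=n^*$, and $y$ is optimal.

\paragraph{Proof of (ii).}
Condition on all votes, features and groups, and on the random bits of the procedure. The output $y$ is then fixed, and the labels $Y_i$ are independent with their posterior laws.

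Suppose first that $cC_\eps<1$. Then there is a group $b\notin\cA$. Each of its tasks is mislabeled with conditional probability at least $\min(\eta_0,\eta_1)$. Unconditionally, the number of errors in group $b$ therefore stochastically dominates a binomial variable with mean
\[
N_b\,\E_b\min(\eta_0,\eta_1)=N^{1-cC_\eps+o(1)}\to\infty .
\]
By \eqref{eq:opt} and \eqref{eq:few}, an optimal fair labeling has a bounded number of errors in that group. So w.h.p.\ $y$ is not optimal.

Suppose now that $cD^+_\eps<1$. Choose $D^+_\eps<\tau'<\tau<1/c$, and put
\[
\kappa:=m(\tau')-(\Delta-\eps)>0,\qquad\bar q:=\sum_{a\in\cA}q_{aa}.
\]
Consider only tasks with $A_i\in\cA$, and let $\xi_i$ be the posterior probability that $Y_i\ne A_i$. By \eqref{eq:supply} and Chebyshev's inequality, at most $n(\bar q-m(\tau')+o_\PP(1))$ of these tasks have $\xi_i\le e^{-R\tau}$.

Let $\mathcal K$ be the set of these tasks with $y_i=A_i$. If $y$ is optimal, \eqref{eq:opt} shows that $Y_i=A_i$ for all $i\in\mathcal K$, and that
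\[
|\mathcal K|\ge\#\{i:A_i\in\cA,\ Y_i=A_i\}-n^*=n\bigl(\bar q-(\Delta-\eps)+o_\PP(1)\bigr).
\]
So, outside an event of vanishing probability, optimality requires two things. First, $\mathcal K$ contains at least $\kappa n/2$ tasks with $\xi_i>e^{-R\tau}$. Second, all of those tasks have $Y_i=A_i$. The first event is determined by the variables on which we conditioned. On that event, the second has conditional probability at most
\[
(1-e^{-R\tau})^{\kappa n/2}\le\exp\bigl(-N^{1-c\tau+o(1)}\bigr)\to0 .
\]
Hence w.h.p.\ $y$ is not optimal. \qed

\end{document}
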